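# A Short Proof of the Speed-Up of the NSGA-II via Dynamic Population Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic NSGA-II of Doerr, Krejca, and Wietheger begins with four individuals and doubles their number every $\tau$ function evaluations. Their main theorem shows that, for suitable $\tau$, it covers the Pareto front of OneMinMax within $O(n\log^2 n)$ evaluations with high probability, whereas the static NSGA-II needs $\Theta(n^2\log n)$. The known proof first waits for the extreme solutions and then follows the largest gap in the population from phase to phase, using two concentration inequalities. In this work, we replace these steps by one induction on the probability that a fixed interval of the front is empty. The induction yields a tail bound for any schedule of population sizes, and both parts of the theorem follow by substitution, with the original constants. The proof uses no external result. We also obtain short proofs of the guarantees for OneJumpZeroJump and for OneMinMax with a longer initial phase.

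## 1 Introduction

When objectives conflict, an optimizer is often asked to return all optimal trade-offs, the *Pareto front*. Multi-objective evolutionary algorithms, most prominently the NSGA-II [Deb et al., 2002], store these trade-offs in their population. A population that can hold the whole front makes every iteration expensive. On the OneMinMax benchmark (OMM), the classic NSGA-II with a suitable linear population size takes $\Theta(n^2\log n)$ function evaluations [Zheng and Doerr, 2023; Doerr and Qu, 2023].

Doerr, Krejca, and Wietheger [2025] showed that a growing population reduces this cost to $O(n\log^2 n)$. The difficulty in their analysis is that a small population keeps losing Pareto optima. They handle it by proving that the extreme solutions appear in the first phase and that each later phase roughly halves the largest gap on the front. This needs one success event per phase, each conditioned on the earlier ones.

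**Our contribution.** We give a simpler proof of their main theorem (Theorem 1) at full strength. We fix an interval $I$ of the front and consider the probability $u_t(I)$ that it is empty at time $t$. Unless selection is able to empty $I$, a single mutation gives
$$u_{t+1}(I)\le(1-p)\,u_t(I)+p\,u_t(J),$$
where $J$ is $I$ extended by one point. We write down an upper bound that this recurrence preserves. Wherever selection is able to empty $I$, the bound is at least one and hence holds trivially. Thus we never condition on the progress of the run, and the extreme solutions need no analysis of their own. Table 1 compares the two proofs.

| Task | Doerr, Krejca, and Wietheger | This work |
|---|---|---|
| Control selection | Lemma imported from Zheng and Doerr [2025] | Their counting argument, proved in full (Lemma 2) |
| Find $0^n$ and $1^n$ | Domination and a tail bound for sums of geometric variables | One induction (Lemma 3) |
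| Close the gaps | Domination and a Chernoff bound | The same induction |
| Combine the phases | Chain of $\Theta(\log n)$ conditional events | Not needed |
| Small $\tau$, expectation | Both stages again, and a restart argument | The same tail bound |

*Table 1: The ingredients of the two proofs of Theorem 1.*

With our two lemmas, we also reprove their guarantees for OneJumpZeroJump (Theorem 4) and for OMM with a longer initial phase (Theorem 5). All three theorems are due to Doerr, Krejca, and Wietheger and carry the same numbers in their paper. We do not revisit their Theorems 6 and 7.

## 2 Related Work

The only earlier proof of Theorem 1 that we know is the original one. It builds on the analysis by Zheng and Doerr [2025] of the current crowding distance, a selection rule going back to Kukkonen and Deb [2006]. We take two ideas from Zheng and Doerr. The first is the averaging argument behind Lemma 2 (Lemmas 13 and 14 in their arXiv version), which we state without assuming that the extreme solutions are present. The second is that a gap shrinks with constant probability from at least one of its two ends.

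Later work addresses different questions. Opris [2026] proves a speed-up on a new benchmark for an NSGA-II whose population size follows the number of incomparable non-dominated solutions. Tu, Zheng, and Doerr [2027] show that the current crowding distance loses its approximation guarantee beyond two objectives.

Our technique has relatives elsewhere. Linear equations for the probability that an interval is empty are the basis of the *method of empty intervals* for coalescing particles [ben-Avraham et al., 1990]. The two terms of our bound play the roles of multiplicative drift [Doerr et al., 2012] and of an exponential potential [Hajek, 1982]. What we add is a single bound that absorbs the losses of selection at all population sizes at once.

## 3 Preliminaries

We write $[a..b]$ for the set of integers from $a$ to $b$, and $\log$ for $\log_2$. Statements are asymptotic in $n$, so we assume that $n$ is large. Hidden constants depend only on the constant $q$ of Section 4.

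We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$. An *individual* is a bit string $x$, its *level* is its number $|x|_1$ of ones, and a *population* is a multi-set of individuals. An individual *strictly dominates* another if it is at least as good in both objectives and better in one. It is *Pareto-optimal* if no bit string strictly dominates it. The objective values of such individuals form the *Pareto front*.

### The OneMinMax Benchmark

This benchmark [Giel and Lehre, 2010] is $\mathrm{OMM}(x)=(n-|x|_1,\,|x|_1)$. Every individual is Pareto-optimal, so the front has one point for each level in $[0..n]$.

### The OneJumpZeroJump Benchmark

For $k\in[2..\lfloor n/2\rfloor]$, the first objective of $\mathrm{OJZJ}_k$ [Doerr and Zheng, 2021] is $k+|x|_1$ if $|x|_1\le n-k$ or $x=1^n$, and $n-|x|_1$ otherwise. The second objective is the same with zeros in place of ones. The Pareto-optimal levels are $0$, $n$, and those in $[k..n-k]$. On these levels, the objective value is $(k+|x|_1,\,k+n-|x|_1)$.

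### Runtime

A population *covers* the front if it attains every value on the front. Throughout, $T$ is the number of iterations until this first happens, and $F$ is the number of function evaluations up to then. Each individual is evaluated once, when it is created.

### Empty Intervals

An *interval* is a set $I=[a..b]$ with $0\le a\le b\le n$, and $|I|=b-a+1$ is its cardinality. It is *inner* if it contains neither $0$ nor $n$. A population *misses* $I$ if none of its individuals has a level in $I$. Our intervals are fixed sets and do not move with the population.

## 4 The NSGA-II with a Schedule

A *schedule* is a fixed sequence of integers $N_0,N_1,\ldots\ge4$ with $N_{t+1}\le 2N_t$. The algorithm starts from a population $P_0$ of size $N_0$, whose distribution is irrelevant for us. In iteration $t=0,1,\ldots$, it creates a population $Q_t$ of $N_t$ offspring and selects $N_{t+1}$ members of $P_t\cup Q_t$ as $P_{t+1}$. A constant schedule gives the *static* NSGA-II.

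**Offspring.** As in the original work, we assume only that there is a constant $q\in(0,1]$ such that, in any state of the run, each parent undergoes bit-wise mutation with probability at least $q$. This mutation flips each bit independently with probability $1/n$. Fix $x\in P_t$ and $m$ bit positions. Since $(1-1/n)^{n-1}\ge1/e$, some offspring arises from $x$ by flipping one of these bits and nothing else with probability at least
$$\frac{qm}{en}.\tag{1}$$

**Non-dominated sorting.** The first front of $P_t\cup Q_t$ consists of the members that no other member strictly dominates. Later fronts are formed in the same way from the remaining members. Fronts are accepted in order while they fit, and the first one that does not fit is truncated to the remaining space.

**Crowding distance.** To truncate a front, sort it by each objective. In each of the two lists, the first and the last individual receive the contribution $\infty$. Every other individual receives the difference between the values of its two neighbors, divided by the range of values in the list (with $0/0=0$). The *crowding distance* is the sum of the two contributions.

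Selection by *current* crowding distance repeatedly removes an individual of smallest distance and recomputes all distances. Our proofs allow any way of breaking ties.

## 5 The Dynamic NSGA-II

The dynamic NSGA-II has parameters $\tau,N_{\max}\in\mathbb N$. Its schedule consists of *phases* $i=0,1,\ldots$, where phase $i$ has population size
$$M_i=\min\{4\cdot2^i,N_{\max}\}$$
and lasts $\lceil\tau/M_i\rceil$ iterations. We write $s_i$ for its first iteration, so $s_0=0$ and $N_t=M_i$ for $s_i\le t<s_{i+1}$. (The original pseudocode prints a maximum in the doubling step. The accompanying text and proofs use the minimum.)

### Performance Guarantees for OMM

**Theorem 1.** *Run the dynamic NSGA-II with $N_{\max}\ge n+4$ on OMM.*

1. *For $\tau\ge64en\ln(n)/q$, the bounds $T=O(\tau)$ and $F=O(\tau\log n)$ hold with probability $1-O(1/n)$.*
2. *For every smaller $\tau$, and for the static NSGA-II of size $N_{\max}$, the bound $F=O(N_{\max}\,n\log n)$ holds in expectation and with probability $1-O(1/n)$.*

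The proof uses two lemmas and is given completely in Appendices A.1 to A.3. The first lemma says that selection can empty only short inner intervals, and only while the population is small.

**Lemma 2.** *On OMM, let $P$ consist of $N\ge4$ individuals selected from a population $R$ by current crowding distance. If $P$ misses an interval $I$ and $R$ does not, then*
$$I\text{ is inner},\qquad N\le n+3,\qquad\text{and}\qquad |I|\le 5n/N.\tag{2}$$

Mutation refills an inner interval at constant speed, so a loss at time $t$ should be repaired within $O(n/N_t)$ iterations. Accordingly, we call a real number $D$ a *deadline* of a schedule if
$$D\ge t+\frac{16en}{qN_t}\qquad\text{for all $t$ with }N_t\le n+3 .$$
The second lemma shows that a deadline is all we need to know about the schedule.

**Lemma 3.** *Run the NSGA-II on OMM with a schedule that has deadline $D$. Let $\alpha=\frac{2q}{3en}$ and $\beta=\frac q{4e}$. Then, for all integers $t\ge0$,*
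$$\Pr[T>t]\le(n+1)\left(2n\,e^{-\alpha t}+e^{-\beta(t-D)}\right).$$

Hence the front is covered with high probability once $O(n\log n)$ iterations have passed since the start and $O(\log n)$ have passed since the deadline. Each part of Theorem 1 follows by naming a deadline.

### Performance Guarantees for $\mathrm{OJZJ}_k$

**Theorem 4.** *Run the dynamic NSGA-II with $N_{\max}\ge n+4$ on $\mathrm{OJZJ}_k$, where $k\in[2..\lfloor n/2\rfloor]$.*

1. *For $\tau\ge4e(n^k+8n^2)\ln(n)/q$, the bounds $T=O(\tau)$ and $F=O(\tau\log n)$ hold with probability $1-O(1/n)$.*
2. *For every smaller $\tau$, and for the static NSGA-II of size $N_{\max}$, we have $E[F]=O(N_{\max}n^k)$, and $F=O(N_{\max}n^k\log n)$ with probability $1-O(1/n)$.*

Here, gaps need not be tracked at all. The phases are so long that the first one with at least $n+4$ individuals finds all levels in $[k..n-k]$ by itself, and by Lemma 2 it loses none of them. The proof is in Appendix B.

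## 6 Using a Longer Initial Phase

In this variant, phase $0$ lasts $\lceil d\tau/4\rceil$ iterations, where $d=\lceil\log(N_{\max}/4)\rceil$. The other phases are unchanged. This is just another schedule, so Lemma 3 applies directly (Appendix A.4).

**Theorem 5.** *Run the dynamic NSGA-II with longer initial phase and $N_{\max}\ge n+4$ on OMM.*

1. *For $\tau\ge16en/q$, the bounds $T=O(\tau\log N_{\max})$ and $F=O(\tau\log N_{\max}+N_{\max}\log n)$ hold with probability $1-O(1/n)$.*
2. *For every smaller $\tau$, the bound $F=O(N_{\max}\,n\log n)$ holds in expectation and with probability $1-O(1/n)$.*

## 7 Conclusion

We derived the speed-up of the dynamic NSGA-II on OMM from one counting argument and one induction. The resulting tail bound depends on the schedule through a single number, and it covers the static algorithm and both dynamic variants.

Selection enters the induction only through Lemma 2. It would be interesting to know which other multi-objective algorithms satisfy such a lemma, since they should profit from a growing population in the same way.

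## A Runtime Guarantees for OMM

### A.1 Proof of Lemma 2

On OMM, all of $R$ forms one front. Consider the moment at which the last individual $x$ with a level in $I$ is about to be removed. Both objectives have the same positive range, so we may omit the normalization when comparing distances.

At least $N+1$ individuals are present, and at most four have infinite distance. In each sorted list, every difference between consecutive values is counted at most twice. Hence the finite distances sum to at most $4n$, and the smallest distance, that of $x$, is at most $4n/(N-3)$.

In particular, $x$ has two neighbors in each list. As $x$ is alone in $I$, their levels lie on opposite sides of $I$. So $I$ is inner, and the distance of $x$ is at least $2(|I|+1)$. Together,
$$(N-3)(|I|+1)\le 2n.$$
Now $|I|\ge1$ gives $N\le n+3$, and $|I|\le n$ gives $N|I|\le2n+3|I|\le5n$. ∎

### A.2 Proof of Lemma 3

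Let $u_t(I)=\Pr[P_t\text{ misses }I]$, and define
$$A_t(I)=\frac{2n}{2|I|-1}\,e^{-\alpha t},\qquad 
B_t(I)=\begin{cases}2^{-|I|}\,e^{\beta(D-t)}&\text{if $I$ is inner,}\\ 0&\text{otherwise.}\end{cases}$$
We show by induction on $t$ that every interval $I$ satisfies
$$u_t(I)\le A_t(I)+B_t(I).\tag{3}$$
The lemma follows by summing (3) over the $n+1$ intervals with one element.

No population misses $[0..n]$, so let $I=[a..b]$ have $\ell\le n$ elements. Then $A_0(I)\ge1$, which settles $t=0$. For the step from $t$ to $t+1$, let $N=N_{t+1}$.

If $I$ and $N$ satisfy (2), then $\beta(D-t-1)\ge4n/N$, because $D$ is a deadline. Thus $B_{t+1}(I)\ge(e^4/2^5)^{n/N}\ge1$, and there is nothing to prove.

Otherwise, by Lemma 2, $P_{t+1}$ misses $I$ only if both $P_t$ and $Q_t$ do. Exchanging the roles of zeros and ones if necessary, we may assume that either $a=0$, or $I$ is inner and $b\ge n/2$. In both cases $b<n$. Let
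$$J=[a..b+1]\qquad\text{and}\qquad p=\frac{q(b+1)}{en}.$$
If $P_t$ misses $I$ but not $J$, then it contains an individual with $b+1$ ones. Flipping any one of these bits leads into $I$, so by (1), $Q_t$ misses $I$ with probability at most $1-p$. Therefore
$$u_{t+1}(I)\le u_t(J)+(1-p)\bigl(u_t(I)-u_t(J)\bigr)=(1-p)\,u_t(I)+p\,u_t(J).$$

By definition, $A_t(J)=\frac{2\ell-1}{2\ell+1}A_t(I)\le\bigl(1-\frac2{3\ell}\bigr)A_t(I)$. Also $B_t(J)\le\frac12B_t(I)$, since $J$ is inner only if $I$ is. The induction hypothesis for $I$ and $J$ thus gives
$$u_{t+1}(I)\le\Bigl(1-\frac{2p}{3\ell}\Bigr)A_t(I)+\Bigl(1-\frac p2\Bigr)B_t(I).$$
From $b+1\ge\ell$ we get $\frac{2p}{3\ell}\ge\alpha$. If $B_t(I)\neq0$, then $b\ge n/2$ and so $\frac p2\ge\beta$. As $1-z\le e^{-z}$, the right-hand side is at most $A_{t+1}(I)+B_{t+1}(I)$. ∎

### A.3 Proof of Theorem 1

Let $r$ be the first phase with $M_r\ge n+4$. Then $r=O(\log n)$, $M_r\le4n$, and $M_{r+1}\le8n$. Phase $i$ takes at most $\tau/M_i+1$ iterations and $\tau+M_i$ evaluations. Summing the geometric series, phases $0$ to $r+1$ together take
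$$O(\tau+\log n)\text{ iterations}\quad\text{and}\quad O(\tau\log n+n)\text{ evaluations.}\tag{4}$$

*Part 1.* The time $D=s_{r+1}$ is a deadline. Indeed, if $N_t\le n+3$, then the entire phase after the one containing $t$ lies between $t$ and $D$, and it lasts at least $\tau/(2N_t)\ge16en/(qN_t)$ iterations.

For $t=s_{r+2}$, the lengths of phases $0$ and $r+1$ give
$$\alpha t\ge\frac{\alpha\tau}4\ge10\ln n\qquad\text{and}\qquad\beta(t-D)\ge\frac{\beta\tau}{8n}\ge2\ln n.$$
Lemma 3 yields $\Pr[T>s_{r+2}]\le(n+1)(2n^{-9}+n^{-2})=O(1/n)$, and (4) gives the claim.

*Part 2.* Since $N_t\ge4$, the time $D=s_r+4en/q$ is a deadline for every $\tau$. This includes the static algorithm, for which we set $s_r=0$. Let $t_1=\lceil D+3\ln(n)/\alpha\rceil=s_r+O(n\log n)$. As $\alpha\le\beta$, Lemma 3 gives, for all integers $j\ge0$,
$$\Pr[T>t_1+j]\le(n+1)(2n+1)\,n^{-3}e^{-\alpha j}.$$
This is $O(1/n)$ for $j=0$, and its sum over all $j$ is $O(1)$. Hence $\max\{T-s_r,0\}=O(n\log n)$ with probability $1-O(1/n)$ and in expectation.

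Each of these iterations costs at most $N_{\max}$ evaluations, as does the initialization. By (4), the first $s_r$ iterations cost $O(n\log^2n)$. In total, $F=O(N_{\max}\,n\log n)$. ∎

### A.4 Proof of Theorem 5

Define $r$ as above, and let $s_r$ refer to the new schedule. Since $r\le d$, the phases before phase $r$ take $s_r=O(d\tau)$ iterations and $O(d\tau+n)$ evaluations.

*Part 1.* Let $c=16en/q\le\tau$. If $t$ lies in phase $i<r$, then, using $M_{r-1}\ge n/2$,
$$s_r-t\ge\sum_{j=i+1}^{r-1}\frac c{M_j}=\frac c{M_i}-\frac c{M_{r-1}}\ge\frac c{N_t}-\frac{32e}q.$$
So $D=s_r+32e/q$ is a deadline. Take $t=\lceil D+2\ln(n)/\beta\rceil=s_r+O(\log n)$. For large $n$,
$$\alpha t\ge\alpha d\tau/4\ge\tfrac83(\log n-2)\ge3\ln n.$$
Lemma 3 gives $\Pr[T>t]=O(1/n)$. The last $O(\log n)$ iterations cost $O(N_{\max}\log n)$ evaluations, and both bounds follow.

*Part 2.* The proof of Theorem 1, part 2, applies. The first $s_r$ iterations now cost $O(n\log N_{\max})$ evaluations, which is within the claimed bound. ∎

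## B Runtime Guarantees for OJZJ

### B.1 Proof of Theorem 4

We first note two properties of selection.

(a) *The best value of each objective never decreases.* This value is attained in the first front. If that front is truncated, each removal takes place among at least five individuals. It therefore hits an individual of finite distance and spares the ends of both lists.

(b) *If $0^n,1^n\in P_t$ and $N_{t+1}\ge n+4$, then every Pareto-optimal level in $P_t\cup Q_t$ survives.* Each individual that is not Pareto-optimal has value $(j,k+j)$ or $(k+j,j)$ with $0<j<k$, so $0^n$ or $1^n$ strictly dominates it. Thus the first front consists exactly of the Pareto-optimal individuals. On these, the objectives are those of OMM, swapped and shifted by $k$. Hence Lemma 2 applies if this front is truncated.

We also use the multiplicative drift argument [Doerr et al., 2012]. Suppose that a quantity $X\in[0..n]$ never increases and drops in each iteration with probability at least $qX/(en)$. After $t$ iterations, $\Pr[X>0]\le E[X]\le ne^{-qt/(en)}$. So $X$ reaches $0$ within $L=\lceil2en\ln(n)/q\rceil$ iterations with probability at least $1-1/n$, and within $O(n\log n)$ iterations in expectation.

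From any population, the following four steps cover the front. Steps 1 and 2 work at every population size by (a), and their mirror images find $0^n$ in parallel. Steps 3 and 4 use (b) and require size at least $n+4$.

1. *Raise the best first objective value $j$ to at least $n$.* An individual of value $j<n$ has at least $n-j$ improving one-bit flips: its ones if $j<k$, and its zeros otherwise. By (1), the drift argument applies to $X=\max\{n-j,0\}$.
2. *Find $1^n$.* Until this happens, an individual of level $n-k$ is present. It mutates into $1^n$ with probability at least $q/(en^k)$ per iteration.
3. *Find level $k$.* Mutating $0^n$ achieves this with probability at least $q\binom nk/(en^k)\ge q/(en^{k-1})$ per iteration.
4. *Find the remaining levels.* Let $j\le n-k$ be maximal such that all levels in $[k..j]$ are present. An individual of level $j$ has $n-j$ zeros, so the drift argument applies to $X=n-k-j$.

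With probability at least $1-6/n$, the steps (including the two mirror images) take at most
$$L,\qquad\lceil en^k\ln(n)/q\rceil,\qquad\lceil en^{k-1}\ln(n)/q\rceil,\qquad L$$
iterations, respectively. Their expected total duration is $O(n^k)$.

*Part 1.* Let $r$ be as in Appendix A.3. Phase $0$ has at least $\tau/4\ge e(n^k+8n^2)\ln(n)/q$ iterations, enough for steps 1 and 2. Phase $r$ has at least $\tau/(4n)\ge e(n^{k-1}+8n)\ln(n)/q$ iterations, enough for steps 3 and 4. The claim follows from (4).

*Part 2.* Start all four steps at time $s_r$, or at time $0$ for the static algorithm. They cost $O(N_{\max}n^k)$ evaluations in expectation and $O(N_{\max}n^k\log n)$ with probability $1-O(1/n)$. By (4), the earlier iterations cost $O(n^k\log^2n)=O(N_{\max}n^k)$. ∎
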